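# Inferring the Identity of Variables from Overlapping Variable Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that integrate datasets over overlapping variable sets assume that variables with different names are different variables. We ask when the independence relations refute this assumption. Suppose that several datasets share a set of variables, that each measures one more, and that all yield the same Partial Ancestral Graph (PAG) up to the name of the extra variable. We define the *multiplicity* of that variable as the largest number of distinct variables that can play its role in a single causal model.

We determine the multiplicity for every PAG, allowing arbitrary latent confounding, by a graphical criterion that is sound, complete and computable in time $O(n^4)$. When the multiplicity is one, variables never measured together are proved to be identical. The multiplicity is infinite exactly when the variable has at most one child in some causal model of the PAG. For PAGs without bi-directed edges, these are the only two cases. In general, every positive integer occurs: for each $k$ there are $k+1$ PAGs, equal up to the name of one variable, such that any $k$ have a joint causal model with distinct variables and all $k+1$ do not.

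# 1 Introduction

## 1.1 Motivation

Triantafillou [16] studies the problem of finding a Maximal Ancestral Graph (MAG) consistent with several PAGs over overlapping variable sets. Her algorithm cSAT+ can infer the presence or absence of an edge between variables that were never measured together. In one of her examples [16, Figure 4.1], the two input PAGs differ only in the name of one variable. This suggests a question that comes before any question about edges. Could the two studies have measured the same thing under two names? Could the data show that they *must* have?

The answer depends on the PAG. If each study finds only that its own variable screens off $x$ from $y$, then any number of distinct variables will do, arranged as $x\to t_1\to\dots\to t_k\to y$. Suppose instead that each study finds a star with leaves $x,y,z$ and its own variable at the centre. As we will see, no causal model has two such centres, so all the studies have measured one variable.

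Association alone does not support this inference. Given a distribution, one can draw any number of copies of a variable, independently given the remaining variables, and each copy has the required marginal. The restriction arises from assuming that one graph faithfully represents all the variables.

We determine exactly how many distinct variables can play a given role. The answer is the greatest length of a chain into which the variable can be stretched in one particular MAG of its class (Theorem 4.3.1). No other arrangement of the copies does better, whatever latent variables it uses. Between the two examples above lies a full range of finite answers, which can occur only when the PAG itself shows confounding (Corollary 5.2.1 and Theorem 5.3.1).

## 1.2 Related Work

ION [14], cSAT+ [16], IOD [15], the procedure of Hyttinen et al. [3], COmbINE [17] and ION-C [8] search for causal models that fit overlapping datasets. They take the correspondence between variables as input, and rely on searches that are exponential in the worst case. Mayo-Wilson [7] studies the information lost by such integration.

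The closest causal result is due to Tsamardinos, Triantafillou and Lagani [18]. They treat two variables that each screen off the same pair, and deduce that these variables are dependent. Their underlying observation is that both must lie on every path connecting the pair. It is also the starting point of our completeness proof. In trees, the special status of a vertex with three branches is familiar from the recovery of hidden variables by Pearl and Tarsi [9].

The non-uniqueness of a variable with prescribed associations is known in psychometrics as factor indeterminacy [2]. Gluing a model to a renamed copy of itself is studied under the name of self-adhesivity, by Matúš [6] for polymatroids and by Boege, Bolt and Studený [1] for independence models. There the copies must be independent given the shared variables. Here they may be related in any way, but the joint model must be causal. To our knowledge, the number of copies possible in this setting has not been studied.

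Our algorithm uses Zhang's construction of a MAG from a PAG [20]. We choose the MAG to have as few arrowheads as possible at one vertex, as Maathuis and Colombo [5] do, and add a tie-breaking rule. It is not automatic that one MAG suffices: Wang and Zhou [19] show that deciding whether two prescribed arrowheads can occur together in a member of the class is already NP-hard.

# 2 Causal Bayesian Networks

## 2.1 Basic Definitions

All graphs are finite. $\mathrm{An}(B)$ denotes the set of ancestors of $B$, including $B$ itself. We write $x\perp y\mid Z$ for d-separation or m-separation, and otherwise say that $x$ and $y$ are *dependent* given $Z$.

As in [16], we assume that the data come from one directed acyclic graph (DAG), possibly with latent variables, under the Markov and Faithfulness Conditions. There is no selection bias, and the independence relations within each dataset are known without error.

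## 2.2 D-Separation

**Definition 2.2.1 (Family graph)** *Let $B$ be a set of vertices of a DAG. The undirected graph $\Gamma(B)$ has two nodes, $u$ and $f_u$, for every $u\in\mathrm{An}(B)$. The node $f_u$ is joined to $u$ and to every parent of $u$. There are no other edges.*

We use two standard forms of d-separation. The first restates the moralization criterion.

**Proposition 2.2.2** [4, 12] *In a DAG, each of the following is equivalent to the dependence of $x$ and $y$ given $Z$.*

1. *Some path from $x$ to $y$ in $\Gamma(\{x,y\}\cup Z)$ avoids $Z$.*
2. *Some walk from $x$ to $y$ in the DAG has all its colliders in $Z$ and all its non-colliders outside $Z$.*

# 3 Maximal Ancestral Graphs

## 3.1 Marginalization

A MAG has directed and bi-directed edges and no directed or almost directed cycle, and each pair of its non-adjacent vertices is m-separated by some set. Vertices joined by a bi-directed edge are *spouses*. The first three facts below are from [10], and the fourth is from [11].

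* **(M1)** For a DAG $\mathcal D$ and a set $O$ of its vertices, there is a *marginal MAG* over $O$ whose independence model is that of $\mathcal D$ restricted to $O$. An edge between $a$ and $b$ has an arrowhead at $b$ exactly when $b$ is not an ancestor of $a$ in $\mathcal D$.
* **(M2)** Replace each edge $a\leftrightarrow b$ of a MAG $\mathcal M$ by $a\leftarrow\ell_{ab}\to b$, with $\ell_{ab}$ a new vertex. The resulting *canonical DAG* $\mathcal D_{\mathcal M}$ has marginal MAG $\mathcal M$.
* **(M3)** If $x,y\in O$ are separated in a MAG by a subset of $O$, they are separated by $(\mathrm{An}(\{x,y\})\cap O)\setminus\{x,y\}$.
* **(M4)** Let $\mathcal M,\mathcal M'$ be MAGs over the same vertices. Suppose that $x\perp y\mid \mathrm{An}_{\mathcal M}(\{x,y\})\setminus\{x,y\}$ holds in $\mathcal M'$ whenever $x,y$ are non-adjacent in $\mathcal M$. Then every independence of $\mathcal M$ holds in $\mathcal M'$.

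Fact (M4) is the equivalence of the pairwise and global Markov properties for compositional graphoids, applied to the independence model of $\mathcal M'$.

**Lemma 3.1.1** *Let $a,b$ be adjacent in the marginal MAG of a DAG over $O$. Then $\Gamma(\{a,b\})$ contains a path from $a$ to $b$ with no inner node in $O$. If $b$ is not an ancestor of $a$, its last inner node is $f_b$, and symmetrically for $a$.*

**Proof** Apply Proposition 2.2.2 with $Z=(O\cap\mathrm{An}(\{a,b\}))\setminus\{a,b\}$. If $b$ is not an ancestor of $a$, it has no child in $\mathrm{An}(\{a,b\})$, so $f_b$ is its only neighbour. ∎

## 3.2 Districts

Let $x,y$ be non-adjacent in a MAG $\mathcal M$, and put $W_{xy}=\mathrm{An}_{\mathcal M}(\{x,y\})$. The *districts* of $W_{xy}$ are the connected components of the graph on $W_{xy}$ formed by the bi-directed edges. Let $\Delta_{xy}(x)$ be the union of the districts that contain $x$ or a child of $x$, and define $\Delta_{xy}(y)$ likewise. We drop the subscripts when the pair is clear.

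**Lemma 3.2.1** *In $\mathcal D_{\mathcal M}$, the components of $\Gamma(W)-W$ correspond to the districts of $W$. The component of a district $K$ contains the nodes $f_w$ with $w\in K$. A vertex $u\in W$ has a neighbour in this component exactly when $K$ contains $u$ or a child of $u$. Moreover, $\Delta(x)\cap\Delta(y)=\varnothing$.*

**Proof** Once $W$ is deleted, the only connections between the nodes $f_w$, $w\in W$, are made of paths $f_a-\ell_{ab}-f_b$. This gives the components, and the neighbours of $u$ are given by Definition 2.2.1. A district common to $\Delta(x)$ and $\Delta(y)$ would make $x,y$ dependent given $W\setminus\{x,y\}$, contrary to (M3). ∎

## 3.3 Partial Ancestral Graphs

Markov equivalent MAGs have the same adjacencies and unshielded colliders. The PAG $\mathcal P$ of a class shows the marks common to all its members, with circles elsewhere. We write $a*\!\!\to b$ if the edge has an arrowhead at $b$ **in $\mathcal P$**. We write $a\sim b$ if it has two circles in $\mathcal P$; these edges form the *circle graph*. Every edge of $\mathcal P$ without an arrowhead is in the circle graph.

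**Proposition 3.3.1** [20] *In a PAG:*

* **(P1)** *If $a*\!\!\to b$ and $b\sim c$, then $a*\!\!\to c$. If $a\leftrightarrow b$ and $b\sim c$, then $a\leftrightarrow c$.*
* **(P2)** *The circle graph is chordal. Orienting it acyclically without unshielded colliders, and turning every other circle into a tail, gives a MAG of the class.*

A consequence of (P1) is:

* **(P3)** If $a\sim b\sim c$ and $a,c$ are adjacent, then $a\sim c$.

*Maximum cardinality search* visits the vertices of a graph one at a time, always choosing an unvisited vertex with the most visited neighbours. In a chordal graph, directing each edge from the earlier vertex to the later one creates no unshielded collider, however ties are broken [13].

# 4 Algorithm *Find Multiplicity*

## 4.1 Problem Definition

Fix a PAG $\mathcal P$ over $n$ variables $\mathbf C\cup\{v\}$, where $v\notin\mathbf C$. Let $\mathcal J$ be its independence model.

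**Definition 4.1.1 (Multiplicity)** *Let $\mathcal D$ be a DAG whose vertices include $\mathbf C$. A vertex $t\notin\mathbf C$* **plays the role of** *$v$ if the independence model of $\mathcal D$ over $\mathbf C\cup\{t\}$ is $\mathcal J$, with $t$ in place of $v$. The* **multiplicity** *$\mu(\mathcal P,v)$ is the supremum, over all such DAGs, of the number of vertices that play the role of $v$.*

**Problem 1 (Find Multiplicity)** *Given $\mathcal P$ and $v$, compute $\mu(\mathcal P,v)$.*

Let $\mathcal P_i$ be $\mathcal P$ with $v$ renamed $t_i$. By (M1) and (M2), the PAGs $\mathcal P_1,\dots,\mathcal P_k$ have a consistent MAG in the sense of [16] exactly when $k\le\mu(\mathcal P,v)$. If more datasets than this report the same role, two of them have measured the same variable. Nothing more about identity follows from these PAGs, since every grouping of the names into at most $\mu(\mathcal P,v)$ variables is realizable.

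## 4.2 Preliminaries

Let $\mathcal M$ be any MAG of the class of $\mathcal P$.

**Definition 4.2.1** *The* **ports** *of $\mathcal M$ are $v$ and its children. A non-adjacent pair $x,y\in\mathbf C$ is* **critical** *if both $\Delta_{xy}(x)$ and $\Delta_{xy}(y)$ contain a port.*

Each child stands for one edge out of $v$. The port $v$ stands for all the edges into $v$ together.

**Lemma 4.2.2** *For non-adjacent $x,y\in\mathbf C$, the following are equivalent:*

1. *The pair is critical.*
2. *$x$ and $y$ are dependent given $W\setminus\{x,y,v\}$.*
3. *No subset of $\mathbf C$ separates $x$ and $y$.*

**Proof** By Lemma 3.2.1, a path from $x$ to $y$ in $\Gamma(W)$ that avoids $W\setminus\{x,y,v\}$ must pass through a district of $\Delta(x)$, then $v$, then a district of $\Delta(y)$. The districts adjacent to $v$ are those containing a port. Hence (1) and (2) are equivalent. The equivalence of (2) and (3) is (M3). ∎

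Thus criticality depends only on $\mathcal P$. We write $R(x)$ for the set of vertices that form a critical pair with $x$. Note that two non-adjacent children of $v$ always form a critical pair.

**Definition 4.2.3 (Layout)** *A* **$k$-layout** *of $\mathcal M$ is a map $\lambda$ from the ports to $\{1,\dots,k\}$ such that, for every critical pair $x,y$:*

* **(L1)** *The ports in $\Delta(x)$ all have value $1$ and the ports in $\Delta(y)$ all have value $k$, or the other way round.*
* **(L2)** *The values of two ports in the same district of $W_{xy}$ differ by at most $1$.*

## 4.3 The Algorithm

The existence of a layout depends on the member of the class. The algorithm uses a particular member $\mathcal M^*$, the *initial MAG*. This MAG and the constraints are defined in the next two subsections.

```
Algorithm 1: Find Multiplicity
Input:  PAG P, variable v
Result: the multiplicity of v in P
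1  compute the sets R(x) in any MAG of the class;
2  M* <- the initial MAG;   N <- its number of ports;
3  list the split pairs and the tied pairs of M*;
4  for k = 2, ..., N+1 do
5      if the constraints for k are unsatisfiable then return k-1;
6  return infinity
```

**Theorem 4.3.1** *For every $k\ge1$, we have $\mu(\mathcal P,v)\ge k$ if and only if $\mathcal M^*$ has a $k$-layout. Algorithm 1 returns $\mu(\mathcal P,v)$ in time $O(n^4)$. A finite multiplicity is at most the number of ports of $\mathcal M^*$.*

### 4.3.1 Initialization

Call a MAG *regular* if it is obtained by (P2) with every edge of the circle graph at $v$ directed out of $v$. In a regular MAG, an arrowhead is absent from $\mathcal P$ only if its edge is in the circle graph. In particular, all bi-directed edges and all arrowheads at $v$ are present in $\mathcal P$. Hence $v$ has the same children in all regular MAGs.

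To obtain the **initial MAG** $\mathcal M^*$, apply (P2), orienting each component of the circle graph by maximum cardinality search. Start the component of $v$ at $v$. Break every other tie in favour of a vertex $x$ with smallest $|R(x)|$.

**Lemma 4.3.2** *Let $a$ be a child of $v$ in $\mathcal M^*$, and let $x\in\mathbf C$ satisfy $x\sim a$.*

1. *If $x\to a$ in $\mathcal M^*$, then $x$ is a child of $v$.*
2. *If $x$ is a child of $v$, then every vertex of $R(x)\setminus R(a)$ is adjacent to $a$.*
3. *If $x\to a$ in $\mathcal M^*$, then $R(a)$ is not a proper subset of $R(x)$.*

**Proof** (1) The collider $x\to a\leftarrow v$ is not shown in $\mathcal P$, so $x$ and $v$ are adjacent. Suppose $x*\!\!\to v$. If $v\sim a$, then (P1) gives $x*\!\!\to a$, which is false. Otherwise $v*\!\!\to a$. Then (P1) gives $v\leftrightarrow x$, and a second application gives $v\leftrightarrow a$, which is also false. So $x$ is a child of $v$.

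(2) Some regular MAG has $x\to a$. Indeed, if $v\sim x$, begin the search with $v,x$. Otherwise $v*\!\!\to x$, so by (P1) the component of $x$ does not contain $v$, and its search may begin with $x$.

Work in this MAG, and let $y\in R(x)$ be non-adjacent to $a$. Then $W_{xy}\subseteq W_{ay}$, so $\Delta_{ay}(y)\supseteq\Delta_{xy}(y)$ contains a port. Also, $\Delta_{ay}(a)$ contains the port $a$. Hence $y\in R(a)$.

(3) Suppose $R(a)\subsetneq R(x)$. By (1), $x$ is a child of $v$. Let $z\sim x$ be visited before $x$. We claim that $z$ is adjacent to $a$. This is clear if $z=v$. Otherwise $z$ is a child of $v$ by (1), and non-adjacency would give $z\in R(a)\setminus R(x)$.

By (P3), $z\sim a$. So when $x$ was chosen, $a$ was unvisited, had at least as many visited neighbours, and had a smaller set $R$. This contradicts the rule for ties. ∎

### 4.3.2 Generation of the constraints

Two ports are *split* if, for some critical pair $x,y$, one lies in $\Delta(x)$ and the other in $\Delta(y)$. Two distinct ports are *tied* if they lie in the same district of $W_{xy}$ for some critical pair. A *terminal* is a port that belongs to a split pair. Let $d$ be the distance in the graph of tied pairs.

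The **constraints for $k\ge2$** ask for a colouring of the terminals with two colours such that:

1. split terminals have different colours;
2. terminals at distance at most $k-2$ have the same colour.

**Lemma 4.3.3** *The constraints for $k$ are satisfiable exactly when a $k$-layout exists.*

**Proof** In a layout, every terminal has value $1$ or $k$. By (L2), terminals with different values are at distance at least $k-1$. So the values give a valid colouring.

Conversely, let $A$ be the first colour class, and put $\lambda(a)=\min\{k,1+d(a,A)\}$, where distances may be infinite. This map satisfies (L2). It equals $1$ on $A$ and $k$ on the other terminals, so it satisfies (L1). ∎

If there are $N$ ports, every finite distance is at most $N-1$. The constraints are therefore the same for all $k\ge N+1$.

For each of the $O(n^2)$ non-adjacent pairs, the ancestors, districts, splits and ties can be found in time $O(n^2)$. The distances take time $O(n^3)$, and each set of constraints is solved by propagating colours in time $O(n^2)$. Thus Algorithm 1 runs in time $O(n^4)$. It remains to prove the first sentence of Theorem 4.3.1.

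## 4.4 Soundness and Completeness

### 4.4.1 Soundness

**Theorem 4.4.1 (soundness)** *If some MAG $\mathcal M$ of the class has a $k$-layout $\lambda$, then $\mu(\mathcal P,v)\ge k$.*

**Proof** Let $s=\lambda(v)$. In $\mathcal D_{\mathcal M}$, replace $v$ by the chain
$$t_1\leftarrow\dots\leftarrow t_s\to\dots\to t_k .$$
The parents of $v$, latent or not, become parents of $t_s$. Each child $a$ of $v$ becomes a child of $t_{\lambda(a)}$. The result $\mathcal D'$ is a DAG. Fix $i$, and let $\mathcal J'$ be its independence model over $\mathbf C\cup\{t_i\}$, with $t_i$ read as $v$. We show that $\mathcal J'=\mathcal J$.

*Dependencies are preserved.* Take a walk in $\mathcal D_{\mathcal M}$ as in Proposition 2.2.2(2), which visits its endpoints only once. If $v\in Z$, each visit to $v$ is a collider, and we replace it by $t_s\to\dots\to t_i\leftarrow\dots\leftarrow t_s$. If $v\notin Z$, we replace each inner visit by the part of the chain between its two edges. If $v$ is an endpoint, we continue along the chain to $t_i$. The last two operations create no collider, because the chain is directed away from $t_s$ and receives outside arrowheads only there. The new walk shows the same dependence in $\mathcal J'$.

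*Independencies are preserved.* Let $x,y$ be non-adjacent in $\mathcal M$, and put $Z=W\setminus\{x,y\}$. By (M4), it suffices to prove $x\perp y\mid Z$ in $\mathcal J'$. Let $\Gamma$ be the family graph of $W$ in $\mathcal D_{\mathcal M}$. Let $\Gamma'$ be the corresponding graph in $\mathcal D'$, where $v$ is read as $t_i$. If $v\notin W$, the two graphs are equal, so assume $v\in W$.

Identify $f_{t_s}$ with $f_v$. Call the nodes $t_j$, together with the nodes $f_{t_j}$ for $j\ne s$, the *chain nodes*. Contracting them to $v$ maps $\Gamma'$ into $\Gamma$. The only edges between chain nodes and other nodes join $t_{\lambda(a)}$ to $f_a$, for ports $a\in W$.

Suppose a path $\pi$ in $\Gamma'$ joins $x$ to $y$ and avoids $Z$. If $v\in\{x,y\}$, its contraction avoids $Z$ in $\Gamma$, contrary to (M3). So $v\in Z$, and the contraction avoids $Z\setminus\{v\}$. By Lemma 4.2.2 the pair is critical. We may assume that the ports in $\Delta(x)$ have value $1$ and those in $\Delta(y)$ have value $k$.

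By Lemma 3.2.1, the graph $\Gamma-Z$ has one component for $x$ with the districts of $\Delta(x)$, one for $y$ with the districts of $\Delta(y)$, and one for each remaining district. Hence $\pi$ uses chain nodes, the first being $t_1$ and the last $t_k$. Whenever $\pi$ leaves the chain at $t_j$ and next returns at $t_l$, it stays in one component of $\Gamma-Z$. Then (L1) and (L2) give $|j-l|\le1$. So $\pi$ visits every one of $t_1,\dots,t_k$, although it must avoid $t_i$. ∎

### 4.4.2 Completeness

**Theorem 4.4.2 (completeness)** *If $\mu(\mathcal P,v)\ge k$, then $\mathcal M^*$ has a $k$-layout.*

The case $k=1$ is trivial. Fix a DAG $\mathcal D$ in which a set $T$ of $k\ge2$ vertices play the role of $v$. Each critical pair will arrange $T$ in a path. We assign a member of $T$ to each port, show that the assignment respects each of these paths, and then show that the paths agree wherever they need to.

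Throughout this subsection, $\mathrm{An}$ and $\Gamma$ refer to $\mathcal D$. Ports, children of $v$, spouses, districts, the sets $W$ and $\Delta$, and the symbols $\to$ and $\leftrightarrow$ refer to $\mathcal M^*$.

For each $t\in T$, the marginal MAG over $\mathbf C\cup\{t\}$ belongs to the class of $\mathcal P$. By (M1):

* If $a*\!\!\to v$, then $a$ has no ancestor in $T$.
* If $v*\!\!\to a$, then $a\notin\mathrm{An}(T)$. Consequently, a child $a$ of $v$ that lies in $\mathrm{An}(T)$ satisfies $v\sim a$.

A *link* is a path in a family graph with no inner node in $\mathbf C\cup T$. Fix a topological order of $\mathcal D$, and let $r$ be the first member of $T$.

For every neighbour $a$ of $v$ in $\mathcal P$ and every $t\in T$, Lemma 3.1.1 gives a path $\pi(a,t)$ in $\Gamma(\{a,t\})$ with no inner node in $\mathbf C$. The **anchor** $e(a)$ is the first member of $T$ on $\pi(a,r)$. We also put $e(v)=r$. Thus $a$ has a link to $e(a)$, and:

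* **(A1)** If $a*\!\!\to v$ or $a\in\mathrm{An}(r)$, then $e(a)=r$, since $r$ is the only member of $T$ in $\mathrm{An}(\{a,r\})$.
* **(A2)** If $a\notin\mathrm{An}(r)$, the link from $a$ to $e(a)$ begins with $a,f_a$.

Now let $x,y$ be a critical pair, and put
$$S=W\setminus\{x,y,v\},\qquad H=H_{xy}=\Gamma(W\setminus\{v\})-S .$$
The vertices $x,y$ are dependent given $S$, so $H$ contains a path $\rho$ from $x$ to $y$. They are independent given $S\cup\{t\}$ for every $t\in T$. Hence every $t\in T$ lies on $\rho$ and separates $x$ from $y$ in $H$. In particular, $T\subseteq\mathrm{An}(W\setminus\{v\})$.

List $T$ as $t_1,\dots,t_k$ in the order of $\rho$, and let $\Pi_{xy}$ be the undirected path $t_1-\dots-t_k$. Then:

* **(O1)** In $H-t_j$, the nodes $x,t_1,\dots,t_{j-1}$ lie in one component, and $t_{j+1},\dots,t_k,y$ lie in another.
* **(O2)** Let $X$ be the component of $x$ in $H-t_1$. Every link in $H$ from $X$ to $T$ ends at $t_1$. In particular, if $x$ is a neighbour of $v$, then $e(x)=t_1$.
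* **(O3)** Let $t\in T$, and read $f_v$ as $f_t$. The nodes $f_w$, for $w$ in one district of $W$, are connected in $H-t$. If $x*\!\!\to b$ and $b\in W$, then $x$ and $f_b$ are connected in $H-t$.

Statement (O1) follows by considering the two parts of $\rho-t_j$, and it implies (O2). For (O3), apply Lemma 3.1.1 over $\mathbf C\cup\{t\}$ to each edge concerned. This is valid because the bi-directed edges of $\mathcal M^*$ are bi-directed in $\mathcal P$.

**Lemma 4.4.3** *Let $x,y$ be a critical pair.*

1. *Two ports in the same district of $W$ have anchors that are equal or adjacent in $\Pi_{xy}$.*
2. *Every port in $\Delta(x)$ has anchor $t_1$, and every port in $\Delta(y)$ has anchor $t_k$.*

**Proof** We begin with a claim.

*Claim. If a port $a$ lies in a district $K$ with $|K|\ge2$, then for some $w\in K\cap\mathbf C$ there is a link in $H$ from $f_w$ to $e(a)$.*

If $a$ is a child of $v$ outside $\mathrm{An}(r)$, take $w=a$ and use (A2). Otherwise $e(a)=r$, and either $a=v$ or $a\sim v$. Let $w$ be a spouse of $a$ in $K$. It is a spouse of $v$, by (P1) if $a\ne v$. Hence $e(w)=r$ and $w\notin\mathrm{An}(r)$, and (A2) proves the claim.

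(1) Let $a,b$ be distinct ports in one district, and let $t\in T\setminus\{e(a),e(b)\}$. By the claim and (O3), the two anchors are connected in $H-t$. By (O1), $t$ does not lie between them.

(2) By symmetry, it suffices to treat a port $a\in\Delta(x)$. Let $K$ be its district.

Suppose first that $|K|\ge2$. If $x\in K$, note that $f_x\in X$. Otherwise $x\to q$ for some $q\in K$. We cannot have $x\sim q$, since (P1), applied to a spouse of $q$ in $K$, would put $x$ in $K$. So $x*\!\!\to q$, and $f_q\in X$ by (O3) with $t=t_1$. In both cases (O3) gives $f_w\in X$ for all $w\in K$. The claim and (O2) yield $e(a)=t_1$.

Now let $K=\{a\}$. If $a=x$, use (O2). Otherwise $x\to a$, and there are three cases.

*Case 1: $x*\!\!\to a$.* If $a$ is a child of $v$ outside $\mathrm{An}(r)$, then $f_a\in X$ by (O3), and $e(a)=t_1$ by (A2) and (O2). Otherwise $e(a)=r$, and either $a=v$ or $a\sim v$. Then $x*\!\!\to v$, by (P1) if $a\neq v$. Thus $t_1=e(x)=r=e(a)$.

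In the remaining cases $x\sim a$. Then $a\ne v$, and $x$ is a child of $v$ by Lemma 4.3.2(1). Hence $e(x)=t_1$.

*Case 2: $x\sim a$ and $y\in R(a)$.* Since $x\to a$ and $a\in W_{xy}$, we have $W_{ay}=W_{xy}$. Write $e(a)=t_j$. Follow the link from $a$ to $t_j$, and then $\rho$ from $t_j$ to $y$. This is a walk in $H_{ay}$. Since $a,y$ is critical, the walk must contain $t_1$. Hence $j=1$.

*Case 3: $x\sim a$ and $y\notin R(a)$.* By Lemma 4.3.2(3), neither of $R(x),R(a)$ contains the other. If both $x$ and $a$ lie in $\mathrm{An}(r)$, they have the same anchor. Otherwise we can name them $p,q$ so that $q\notin\mathrm{An}(\{p,r\})$.

Choose $z\in R(p)\setminus R(q)$. By Lemma 4.3.2(2), $z$ is adjacent to $q$. The unshielded triple $p,q,z$ is not a collider, because $p\sim q$. Therefore $q\in W_{pz}$.

By (O2) for the pair $p,z$, the end of $\Pi_{pz}$ on the side of $p$ is $e(p)$. Lemma 3.1.1 over $\mathbf C\cup\{e(p)\}$ connects $p$ to $f_q$ in $H_{pz}-e(p)$. By (A2), $f_q$ has a link to $e(q)$. Applying (O2) again gives $e(q)=e(p)$, that is, $e(a)=e(x)=t_1$. ∎

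Different critical pairs may give different paths on $T$. Call a port *active* for a critical pair $x,y$ if it lies in $\Delta(x)\cup\Delta(y)$ or in a district of $W$ with at least two vertices.

**Lemma 4.4.4** *All critical pairs for which a given port is active have the same undirected path $\Pi$.*

**Proof** For $B\subseteq\mathbf C$, let $L(B)$ be the graph on $T$ in which two vertices are adjacent if they have a link in $\Gamma(T\cup B)$. If $B\subseteq W_{xy}$ for a critical pair, then $L(B)$ is a subgraph of $\Pi_{xy}$, by (O1). Call a neighbour $w$ of $v$ *rigid* if $w\notin\mathrm{An}(T)$ or $R(w)\ne\varnothing$.

*Step 1. If $w$ is rigid, any $t,t'\in T$ are connected in $L(\{w\})$ through members of $\mathrm{An}(\{w,t,t'\})$.*

The paths $\pi(w,t)$ and $\pi(w,t')$ have a common node other than $w$. If $w\notin\mathrm{An}(T)$, it is $f_w$. If $z\in R(w)$, then both paths first meet $T$ in the same vertex, by (O2) for the pair $w,z$. So $t$ and $t'$ are joined in $\Gamma(\{w,t,t'\})$ by a path avoiding $\mathbf C$. Cutting this path at the members of $T$ gives the required links.

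In particular $L(\{w\})$ is connected. Therefore
$$\Pi_{xy}=L(\{w\})\quad\text{whenever } w\in W_{xy}\text{ is rigid}.\tag{1}$$

Let $\Pi_0$ be obtained from $L(\varnothing)$ by joining $r$ to the topologically first vertex of each component that does not contain $r$.

*Step 2. If $w\in W_{xy}$ is rigid and $w*\!\!\to v$, then $\Pi_{xy}=\Pi_0$.*

We first show that every edge of $L(\{w\})$ outside $L(\varnothing)$ contains $r$. List $(\mathbf C\cap\mathrm{An}(w))\setminus\mathrm{An}(T)$ in topological order as $w_1,\dots,w_m$, and put
$$B_i=(\mathbf C\cap\mathrm{An}(r))\cup\{w_1,\dots,w_i\}.$$
Then $T\cap\mathrm{An}(B_i)=\varnothing$, $L(B_0)=L(\varnothing)$ and $L(B_m)=L(\{w\})$.

Suppose the edge $tt'$ first appears in $L(B_i)$, with $i\ge1$. Its link uses a node $u$ or $f_u$ with $u\in\mathrm{An}(w_i)\setminus\mathrm{An}(T\cup B_{i-1})$. A directed path in $\mathcal D$ from $u$ to $w_i$ meets $\mathbf C\cup T$ only in $w_i$. Hence $f_{w_i}$ has links to both $t$ and $t'$ in $\Gamma(T\cup B_i)$.

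It also has a link to $r$. To see this, put $Z=(\mathbf C\cap\mathrm{An}(B_i))\setminus\{w_i\}$. Follow the link from $f_{w_i}$ to $t$ until its first node outside $\Gamma(B_i)$. That node is $f_b$ for some $b\notin\mathrm{An}(B_i)$, and $b$ is an ancestor of some $t''\in T$. Continue along a directed path from $b$ to $t''$, which stays outside $\mathrm{An}(B_i)$. This connects $w_i$ to $t''$ in $\Gamma(B_i\cup\{t''\})-Z$, so they are dependent given $Z$.

Since $r$ and $t''$ play the same role, $w_i$ and $r$ are dependent given $Z$. Take a path between them in $\Gamma(B_i\cup\{r\})-Z$. Its endpoints are the only members of $\mathbf C\cup T$ in that graph, and the only neighbour of $w_i$ is $f_{w_i}$. This gives the link from $f_{w_i}$ to $r$.

If $r,t,t'$ were distinct, they would now form a triangle in $L(\{w\})$, which is a path by (1). So $r\in\{t,t'\}$.

Next let $q$ be the first vertex of a component of $L(\varnothing)$ not containing $r$. Step 1 gives a path from $q$ to $r$ in $L(\{w\})$. Since $w$ has no ancestor in $T$, all other vertices of this path precede $q$ topologically. Its first edge therefore leaves the component of $q$, and so it is the edge $qr$. Thus the connected spanning graph $\Pi_0$ is contained in the path $L(\{w\})=\Pi_{xy}$, and they are equal.

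*Step 3.* Let the port $a$ be active for $x,y$. If $a$ is a rigid child of $v$, then $\Pi_{xy}=L(\{a\})$ by (1), and this does not depend on the pair.

Otherwise either $a=v$, or $a\sim v$ and $R(a)=\varnothing$. We show that Step 2 applies, so that $\Pi_{xy}=\Pi_0$.

If $a$ has a spouse $w$ in $W$, then $w$ is a spouse of $v$, by (P1) if $a\ne v$. Hence $w$ is rigid and $w*\!\!\to v$.

If $a$ has no spouse in $W$, we may assume $a\in\Delta(x)$. Since $R(x)\ne\varnothing$, we have $a\ne x$, so $x\to a$. The relation $x\sim a$ is impossible, by regularity if $a=v$ and by Lemma 4.3.2(3) otherwise. So $x*\!\!\to a$, and therefore $x*\!\!\to v$, again by (P1) if $a\ne v$. Finally, $x$ is rigid because $y\in R(x)$. ∎

**Proof of Theorem 4.4.2** Choose a direction for each distinct path $\Pi$ arising from a critical pair. If a port $a$ is active for some pair, let $\lambda(a)$ be the position of $e(a)$ along the path of that pair. This is well defined by Lemma 4.4.4. Give all other ports the value $1$. For each critical pair, (L1) and (L2) constrain only its active ports, and they hold by Lemma 4.4.3. ∎

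This completes the proof of Theorem 4.3.1.

# 5 Results

## 5.1 Unbounded Multiplicity

**Theorem 5.1.1** *$\mu(\mathcal P,v)=\infty$ if and only if $v$ has at most one child in some DAG, possibly with latent variables, whose independence model over $\mathbf C\cup\{v\}$ is $\mathcal J$.*

**Proof** Suppose the multiplicity is infinite. If $\mathcal M^*$ has $N$ ports, take an $(N+1)$-layout. Some value $j$ is unused. In the DAG of Theorem 4.4.1, the vertex $t_j$ plays the role of $v$ and has at most one child.

Conversely, suppose $v$ has at most one child. Replace $v$ by $t_1\to\dots\to t_k$, attaching its parents to $t_1$ and its child, if any, to $t_k$. Read $t_i$ as $v$ and $f_{t_1}$ as $f_v$. The family graph of any subset of $\mathbf C\cup\{v\}$ changes only by subdivision of the edges at $v$. So no separation changes, and every $t_i$ plays the role of $v$. ∎

Thus a role limits the number of variables that can play it exactly when it forces the variable to be a direct common cause in every causal explanation.

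## 5.2 Inferring Identity

**Corollary 5.2.1** *Suppose $\mathcal P$ has no bi-directed edge, as is the case for the PAG of any DAG without latent variables. Then $\mu(\mathcal P,v)=\infty$ if the graph of split pairs of $\mathcal M^*$ is bipartite, and $\mu(\mathcal P,v)=1$ otherwise.*

**Proof** All districts are singletons, so there are no ties. The constraints are the same for every $k\ge2$. ∎

Identity can be inferred even when the PAG orients nothing. The next result covers both examples of Section 1.1.

**Corollary 5.2.2** *Suppose all marks of $\mathcal P$ are circles. Then $\mu(\mathcal P,v)=1$ if $v$ lies in at least three maximal cliques, and $\mu(\mathcal P,v)=\infty$ otherwise.*

**Proof** Here $\mathcal M^*$ is a DAG without unshielded colliders, and $v$ has no parent. Thus $\mathcal J$ is ordinary separation in the skeleton. By Lemma 4.2.2, the critical pairs are the non-adjacent pairs of neighbours of $v$.

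If $v$ lies in one maximal clique, there is no critical pair. Suppose it lies in exactly two, $K_1$ and $K_2$. The critical pairs consist of one vertex from $K_1\setminus K_2$ and one from $K_2\setminus K_1$. A vertex $z\ne v$ of $K_1\cap K_2$ has $R(z)=\varnothing$. By Lemma 4.3.2(3), it is not a child of a member of a critical pair. So every split pair joins $K_1\setminus K_2$ to $K_2\setminus K_1$, and Corollary 5.2.1 applies.

Conversely, suppose a $2$-layout exists. It divides the neighbours of $v$ into two cliques. Call a neighbour *universal* if it is adjacent to all the others. Suppose two non-universal neighbours with different values are adjacent, say $a\to b$. Let $b'$ be a neighbour of $v$ that is not adjacent to $a$. Then $b'$ has the same value as $b$, so they are adjacent, and $b\to b'$ because there is no unshielded collider. Hence $b\in\Delta_{ab'}(a)$ is split from $b'$, a contradiction.

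It follows that every clique containing $v$ lies in one of two cliques, each formed by $v$, the universal neighbours and the neighbours of one value. ∎

## 5.3 Finite Multiplicities

**Theorem 5.3.1** *Every positive integer $k$ is a multiplicity. For $k\ge3$, it is attained with $3k-1$ variables.*

**Proof** For $k=1$, take the star with three leaves.

For $k=2$, take the graph with
$$v\to a\leftrightarrow m\leftrightarrow b\leftarrow v,$$
and with two further vertices $x,y$, each a child of all of $v,a,m,b$. It is ancestral. Its non-adjacent pairs satisfy $v\perp m$, $a\perp b\mid v$ and $x\perp y\mid\{v,a,m,b\}$, so it is a MAG. The critical pairs are $a,b$ and $x,y$. Giving $v,a,x$ the value $1$ and $b,y$ the value $2$ defines a $2$-layout, so $\mu\ge2$.

Each of $a,m,b$ is an unshielded collider on the displayed cycle, so $a\leftrightarrow m\leftrightarrow b$ holds in $\mathcal M^*$. Each is an unshielded non-collider between $x$ and $y$, so all three lie in $W_{xy}$ in $\mathcal M^*$. The ports $a,b$ are therefore both split and tied, and there is no $3$-layout.

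For $k\ge3$, take vertices $v$, $a_1,\dots,a_k$, and $x_j,y_j$ for $1\le j<k$, with the following edges:

* $v$ is a parent of every other vertex.
* $a_j$ and $a_{j+1}$ are parents of both $x_j$ and $y_j$.
* Every remaining pair has a bi-directed edge, except $\{a_1,a_k\}$ and the pairs $\{x_j,y_j\}$.

Every proper ancestor of a vertex is its parent, so the graph is ancestral. It is maximal, since $a_1\perp a_k\mid v$ and $x_j\perp y_j\mid\{v,a_j,a_{j+1}\}$. All its non-adjacent pairs are critical. The only district with more than one vertex in any of their sets $W$ is $\{a_j,a_{j+1}\}$, for the pair $x_j,y_j$. Hence
$$\lambda(a_j)=j,\qquad\lambda(v)=\lambda(x_j)=1,\qquad\lambda(y_j)=k$$
is a $k$-layout, and $\mu\ge k$.

Now consider any MAG of the class. The unshielded triple $x_j,a_i,y_j$ is a non-collider exactly when $i\in\{j,j+1\}$. So the only $a_i$ that are ancestors of $\{x_j,y_j\}$ are $a_j$ and $a_{j+1}$. Also, $a_1,a_i,a_k$ is an unshielded collider for $1<i<k$, so no such $a_i$ is an ancestor of $a_1$ or $a_k$.

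Each of the pairs $\{a_1,a_2\},\dots,\{a_{k-1},a_k\},\{a_k,a_1\}$ is therefore closed under taking ancestors among the $a_i$. Every $\{a_i\}$ is the intersection of two of these pairs. Hence no $a_i$ is an ancestor of another, and all edges among them are bi-directed.

In $\mathcal M^*$, the $a_i$ are ports, consecutive ones are tied, and $a_1,a_k$ are split. These two terminals are at distance at most $k-1$, so there is no $(k+1)$-layout. ∎

The linear bound of Theorem 4.3.1 is thus tight up to a constant factor. The theorem also shows that consistency cannot be certified by examining a bounded number of datasets at a time. This holds even when each dataset has a single private variable and all report the same PAG.

The example for $k=2$ shows why the choice of $\mathcal M^*$ matters. Add the edge $v\to m$. The resulting MAG still has no $3$-layout. By (M4), however, it is equivalent to the DAG obtained by replacing $a\leftrightarrow m\leftrightarrow b$ with $a\to m\leftarrow b$. That DAG has a $k$-layout for every $k$, so the multiplicity is infinite.

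## 5.4 Conclusions and Future Work

Integrative causal analysis can establish that differently named variables are the same. We have characterized this inference completely for variables that play one role relative to a shared set, and have given a polynomial-time algorithm for it. The criterion is also a sound test for general collections of datasets. One marginalizes each dataset to a shared set and one candidate variable, and compares the number of candidates having the same PAG with its multiplicity. When that number is too large, the datasets have no consistent MAG until some names are merged.

Like the inferences in [16], these conclusions depend on faithfulness and on correct independence information. Their behaviour under statistical error and under selection bias remains open. So does the case in which several variables are renamed together, where the relations among them may force identities that no single role forces.

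# Bibliography

[1] T. Boege, J. H. Bolt, and M. Studený. Self-adhesivity in lattices of abstract conditional independence models. arXiv:2402.14053, 2024.

[2] L. Guttman. The determinacy of factor score matrices with implications for five other basic problems of common-factor theory. *British Journal of Statistical Psychology*, 8:65–81, 1955.

[3] A. Hyttinen, P. O. Hoyer, F. Eberhardt, and M. Järvisalo. Discovering cyclic causal models with latent variables: A general SAT-based procedure. In *UAI*, 2013.

[4] S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20:491–505, 1990.

[5] M. H. Maathuis and D. Colombo. A generalized back-door criterion. *Annals of Statistics*, 43(3):1060–1088, 2015.

[6] F. Matúš. Adhesivity of polymatroids. *Discrete Mathematics*, 307:2464–2477, 2007.

[7] C. Mayo-Wilson. The limits of piecemeal causal inference. *British Journal for the Philosophy of Science*, 65(2):213–249, 2014.

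[8] P. Nair, P. Bhandari, M. Abavisani, S. Plis, and D. Danks. ION-C: Integration of overlapping networks via constraints. arXiv:2411.04243, 2024.

[9] J. Pearl and M. Tarsi. Structuring causal trees. *Journal of Complexity*, 2:60–77, 1986.

[10] T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30(4):962–1030, 2002.

[11] K. Sadeghi and S. Lauritzen. Markov properties for mixed graphs. *Bernoulli*, 20(2):676–696, 2014.

[12] R. D. Shachter. Bayes-Ball: The rational pastime. In *UAI*, 1998.

[13] R. E. Tarjan and M. Yannakakis. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing*, 13(3):566–579, 1984.

[14] R. E. Tillman, D. Danks, and C. Glymour. Integrating locally learned causal structures with overlapping variables. In *NIPS*, 2008.

[15] R. E. Tillman and P. Spirtes. Learning equivalence classes of acyclic models with latent and selection variables from multiple datasets with overlapping variables. In *AISTATS*, 2011.

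[16] S. Triantafillou. *Learning Causal Structure from Overlapping Variable Sets*. Master's thesis, University of Crete, 2010.

[17] S. Triantafillou and I. Tsamardinos. Constraint-based causal discovery from multiple interventions over overlapping variable sets. *Journal of Machine Learning Research*, 16:2147–2205, 2015.

[18] I. Tsamardinos, S. Triantafillou, and V. Lagani. Towards integrative causal analysis of heterogeneous data sets and studies. *Journal of Machine Learning Research*, 13:1097–1157, 2012.

[19] T.-Z. Wang and Z.-H. Zhou. Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476, 2026.

[20] J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172(16–17):1873–1896, 2008.
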